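\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\newcommand{\C}{\mathcal{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sco}{\mathsf{sco}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\res}{\mathsf{res}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\dig}{\mathsf{dig}}
\newcommand{\lab}{\mathsf{lab}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\prob}{\textsc{Thiele-MwE}}

\title{The Parameterized Approximation Threshold of Linearly Bounded Thiele Rules on Biclique-Free Profiles, under PIH}
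\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gupta, Jain, Saha, Saurabh and Upasana gave a parameterized approximation scheme for monotone submodular Thiele rules on biclique-free approval profiles. They asked what happens without monotonicity or submodularity. We answer this for every nonzero rule $f\ge 0$ with $f(i)=O(i)$, where the parameter is the upper bound $k$ on the committee size. Let $\alpha(f)=f(1)/\sup_{i\ge1}(f(i)/i)$. On profiles of VC-dimension at most $d$, we compute a $(1-\epsilon)\alpha(f)$-approximation in time $(k/\epsilon)^{O(dk/\epsilon)}$ times a polynomial. Under the Parameterized Inapproximability Hypothesis (PIH), no FPT algorithm achieves the ratio $\alpha(f)+\epsilon$, even on $K_{2,2}$-free profiles. Assuming only $\mathsf{FPT}\ne\mathsf{W[1]}$, a parameterized approximation scheme exists on these profiles exactly when $f(i)\le i f(1)$ for all $i$. The algorithm also gives polynomial lossy kernels for fixed $d$ and $\epsilon$, and it extends to ordinal and cardinal Euclidean elections of fixed dimension. The main technical result is that, under PIH, no FPT algorithm distinguishes a bipartite graph without $4$-cycles that expands losslessly from one in which some $k$ vertices cover each of their neighbors exactly $j$ times, for any fixed $j\ge2$.
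\end{abstract}

\section{Introduction}

An approval election is described by its \emph{profile graph} $G=(\C,\V,E)$, a bipartite graph that joins each voter $v\in\V$ to the set $N(v)\subseteq\C$ of candidates she approves. A \emph{Thiele rule} is a computable function $f\colon\mathbb{N}\cup\{0\}\to\mathbb{Q}_{\ge0}$ with $f(0)=0$. It gives a committee $S\subseteq\C$ the score
\[
\sco_f(S)=\sum_{v\in\V}f(|N(v)\cap S|).
\]
The task is to find a committee of size at most $k$ with the largest score, which we denote by $\opt$. The Chamberlin--Courant rule, or \textsc{Maximum Coverage}, has $f(i)=1$ for $i\ge1$. Proportional Approval Voting (PAV) has $f(i)=1+\frac12+\dots+\frac1i$. Both rules are monotone and concave, so their scores are monotone and submodular.

Other natural objectives lack these properties. A voter may gain little from one representative and much more from two, who can propose and second a motion. In \textsc{Unique Coverage}, an element counts only if it is covered exactly once. The median and Hurwicz rules of Skowron, Faliszewski and Lang~\cite{SFL} are not submodular either.

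\medskip
\noindent{\bf Context of Our Results.}
On unrestricted profiles, Gap-ETH rules out FPT approximation of the Chamberlin--Courant rule beyond $1-1/e$~\cite{Man20}. Positive results therefore restrict the profile. An \emph{FPT approximation scheme} (FPT-AS) finds a $(1-\epsilon)$-approximation for an instance $\cI$ in time $g(k,\epsilon)|\cI|^{O(1)}$, for a computable $g$. Skowron~\cite{Sko} gave one for monotone submodular rules when the ballots have bounded size. Jain et al.~\cite{JKP} gave one for \textsc{Maximum Coverage} on \emph{$K_{d,d}$-free} profiles, in which no $d$ voters approve $d$ common candidates. Manurangsi~\cite{Man25} added a polynomial lossy kernel.

Gupta et al.~\cite{GJSSU} extended this work to monotone submodular Thiele rules. On $K_{d,d}$-free profiles they obtained an FPT-AS, a lossy kernel, and an algorithm that reaches the score $\opt$ with $k+1$ seats. They also showed that reaching a threshold $t$ is FPT in $k+t$ (see~\cite{LS} for the parameter $t$ alone). Their first open question is what happens when monotonicity or submodularity is relaxed. Their second concerns ordinal and cardinal elections.

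Two other lines of work are close to ours. For \textsc{Maximum Coverage}, Badanidiyuru, Kleinberg and Lee~\cite{BKL} gave an FPT-AS under the weaker assumption of bounded VC-dimension. It was recently made faster by Bhore, Chan and Manurangsi~\cite{BCM} and by Kundu et al.~\cite{KSSU}. Beyond submodularity, Kar, Saha and Sahu~\cite{KSS} determined which finite Boolean constraint languages admit an FPT-AS under a cardinality bound. In voting terms, their theorem treats ballots of bounded size and $0/1$-valued satisfaction. We allow arbitrary ballot sizes and satisfaction values, and we determine the best ratio when no scheme exists.

\medskip
\noindent{\bf Our results and overview.}
Call a rule $f$ \emph{linearly bounded} if it is not identically zero and $f(i)=O(i)$. For such a rule, define
\[
\rho(f)=\sup_{i\ge1}\frac{f(i)}{i},\qquad \alpha(f)=\frac{f(1)}{\rho(f)}\in[0,1].
\]
We have $\alpha(f)=1$ exactly when $f(i)\le i f(1)$ for all $i$. We call a rule with this property \emph{AV-dominated}, since it never exceeds the corresponding multiple of Approval Voting. The \emph{VC-dimension} of a profile is that of the set family $\{N(c):c\in\C\}$. It is less than $2d$ for a $K_{d,d}$-free profile. PIH is the standard assumption that 2-CSP has no FPT algorithm with a constant gap; we state it in Section~\ref{sec:prelim}.

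\begin{theorem}\label{thm:main}
Let $f$ be a linearly bounded Thiele rule.
\begin{enumerate}
\item[(a)] For $\epsilon\in(0,\frac12)$ and profiles of VC-dimension at most $d$, a committee of size at most $k$ and score at least $(1-\epsilon)\alpha(f)\opt$ can be found deterministically in time $(k/\epsilon)^{O(dk/\epsilon)}|\cI|^{O(1)}$.
\item[(b)] Assuming PIH, for every fixed $\epsilon>0$, no FPT algorithm achieves the ratio $\alpha(f)+\epsilon$ on $K_{2,2}$-free profiles.
\item[(c)] If $\alpha(f)<1$, there is no FPT-AS on $K_{2,2}$-free profiles unless $\mathsf{FPT}=\mathsf{W[1]}$.
\end{enumerate}
\end{theorem}

Under PIH, the threshold is therefore $\alpha(f)$ on $K_{d,d}$-free profiles and on profiles of VC-dimension at most $d$, for every $d\ge2$. Neither monotonicity nor submodularity is needed for a scheme. \textsc{Unique Coverage} has one, and so does the rule with values $(f(1),f(2),\dots)=(1,1,3,3,\dots)$, which is not even subadditive. The rule $(1,3,3,\dots)$ has threshold $2/3$. The rule $(0,1,1,\dots)$ has no constant-factor FPT approximation.

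We also determine how far the other results of~\cite{GJSSU} extend among linearly bounded rules.
\begin{itemize}
\item For fixed VC-dimension and $\epsilon$, there is a polynomial lossy kernel of ratio $(1-\epsilon)\alpha(f)$, whose output uses voter-specific rules. Under PIH, no kernel has a constant ratio above $\alpha(f)$ (Section~\ref{sec:kernel}).
\item The guarantee with one extra seat does need submodularity. Under PIH, it fails for every monotone rule that is not concave, even with a small constant fraction of extra seats (Section~\ref{sec:additive}).
\item On unrestricted profiles, reaching a threshold $t$ is FPT in $k+t$ if $f$ is AV-dominated, and is $\mathsf{W[1]}$-hard otherwise (Section~\ref{sec:threshold}).
\item The algorithm allows each voter her own rule. As a result, it applies to ordinal and cardinal Euclidean elections of fixed dimension (Corollary~\ref{cor:owa}).
\end{itemize}

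The algorithm follows the plan of~\cite{BKL,BCM}. It guesses how an optimal committee looks on a growing set of voters, and it chooses greedily outside that set. Our greedy step minimizes overlap, and its analysis uses only $0\le f(i)\le if(1)$. The running time matches the bound $2^{\tilde O(dk/\epsilon)}$ of~\cite{BCM} for coverage. Compared with the bound $(dk/\epsilon)^{O(d^2k)}$ of~\cite{GJSSU}, the exponent is better in $d$ and worse in $\epsilon$.

Most of the work is in the lower bound. Call a committee \emph{$j$-fold} if every voter approves either none or exactly $j$ of its members. We prove the following gap theorem for small-set bipartite vertex expansion; see~\cite{CDM} for the unparameterized problem.

\begin{theorem}\label{thm:gap}
Assume PIH, and fix an integer $j\ge2$ and $\epsilon\in(0,1)$. Consider $K_{2,2}$-free profile graphs in which all candidates have the same degree $r$, with $1/\epsilon\le r\le k$. No FPT algorithm with parameter $k$ distinguishes the following cases.
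\begin{description}
\item[Yes:] There is a $j$-fold committee of size $k$.
\item[No:] Every $S\subseteq\C$ with $|S|\le k/\epsilon$ satisfies $|N(S)|\ge(1-\epsilon)r|S|$.
\end{description}
\end{theorem}

In the first case, some committee earns $f(j)/j$ per approval. In the second, every committee earns about $f(1)$ per approval. This explains the formula for $\alpha(f)$.

\section{The problem and the OWA framework}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$ and take logarithms to base $2$. Our algorithms solve the following general problem.

\begin{center}
\fbox{\parbox{0.94\textwidth}{
\prob\hfill{\bf Parameter:} $k$\\
{\bf Input:} A profile graph $G=(\C,\V,E)$, an integer $k\ge1$, and for each voter $v$ a table $f_v\colon\{0,\dots,k\}\to\mathbb{Q}_{\ge0}$ with $f_v(0)=0$.\\
{\bf Task:} Find $S\subseteq\C$ with $|S|\le k$ that maximizes $\sco(S)=\sum_v f_v(|N(v)\cap S|)$.
}}
\end{center}

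An instance is \emph{AV-dominated} if every $f_v$ is. For a linearly bounded rule $f$, the truncation $\bar f(i)=\min\{f(i),if(1)\}$ is AV-dominated. Since $f(i)\le i\rho(f)$, it satisfies
\begin{equation}\label{eq:trunc}
\alpha(f)f\le\bar f\le f.
\end{equation}
So it suffices to design algorithms for AV-dominated instances.

\paragraph{VC-dimension.}
A set $U\subseteq\V$ is \emph{shattered} if each of its subsets equals $N(c)\cap U$ for some $c\in\C$. The VC-dimension is the largest size of a shattered set. In running times we assume $d\ge1$. If $2d$ voters are shattered, then any $d$ of them have at least $2^d\ge d$ common neighbors. Hence a $K_{d,d}$-free profile has VC-dimension less than $2d$.

\begin{proposition}[Haussler~\cite{Hau}]\label{prop:pack}
Let a family of subsets of a finite probability space have VC-dimension at most $d$. If the symmetric difference of any two members has measure at least $\theta\in(0,1]$, then the family has at most $e(d+1)(2e/\theta)^d$ members.
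\end{proposition}

\paragraph{Ordinal and cardinal elections.}
In the ordered weighted average (OWA) framework~\cite{SFL}, each voter has utilities $u_v(c)\ge0$, and a vector $\lambda\in\mathbb{Q}_{\ge0}^k$ is given. The satisfaction of $v$ is the sum over $i$ of $\lambda_i$ times her $i$-th largest utility in the committee. In an ordinal election, the utilities are positional scores such as Borda scores. The election is \emph{$D$-Euclidean} if the voters and candidates are points of $\mathbb{R}^D$ and each $u_v$ is a non-increasing function of the distance from $v$.

\begin{lemma}\label{lem:owa}
Let $f(i)=\lambda_1+\dots+\lambda_i$. An OWA election can be turned in polynomial time into an instance of \prob{} with the same scores, in which every $f_v$ is a positive multiple of $f$. If the election is $D$-Euclidean, the new profile has VC-dimension at most $D+1$.
\end{lemma}
\begin{proof}
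Let $\theta_1<\theta_2<\cdots$ be the positive utilities of $v$, and let $\theta_0=0$. Replace $v$ by one voter for each $a\ge1$, with ballot $\{c:u_v(c)\ge\theta_a\}$ and rule $(\theta_a-\theta_{a-1})f$. For any committee, the total coefficient of $\lambda_i$ telescopes to the $i$-th largest utility of $v$ in it.

In the Euclidean case, every ballot is cut out by a ball with no candidate on its boundary. The map $x\mapsto(x,\|x\|^2)$ turns balls into halfspaces of $\mathbb{R}^{D+1}$. Any $D+2$ hyperplanes in that space create fewer than $2^{D+2}$ cells, so no $D+2$ voters are shattered.
\end{proof}

\paragraph{The hypothesis.}
A 2-CSP has variables over a finite alphabet and constraints on pairs of variables. The \emph{Parameterized Inapproximability Hypothesis}~\cite{LRSZ} says that, for some constant $\gamma>0$, no FPT algorithm distinguishes satisfiable instances from those in which every assignment violates at least a $\gamma$ fraction of the constraints. We use the number $\kappa$ of constraints as the parameter. This is equivalent to using the number of variables, since parallel constraints can be merged and their multiplicities rounded. Guruswami et al.~\cite{GLRSW} derived PIH from the Exponential Time Hypothesis; we use only PIH itself. We may assume that each constraint has a satisfying pair.

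\section{FPT-AS for AV-Dominated Rules}\label{sec:alg}

\begin{theorem}\label{thm:alg}
Given $\epsilon\in(0,\frac12)$ and an AV-dominated instance $\cI$ of \prob{} of VC-dimension at most $d$, a $(1-\epsilon)$-approximate solution can be found deterministically in time $(k/\epsilon)^{O(dk/\epsilon)}|\cI|^{O(1)}$.
\end{theorem}

Give voter $v$ the weight $w_v=f_v(1)$. A single candidate $c$ then has score $w(N(c))$. If these scores are all zero, so is every score. Otherwise we scale so that $\max_c w(N(c))=1$, which gives $\opt\ge1$. For $U\subseteq\V$, the \emph{residual} of $c$ is $\res_U(c)=w(N(c)\setminus U)$. For a committee $O$, put $\res_U(O)=\sum_{o\in O}\res_U(o)$.

\paragraph{Overview of the algorithm.}
We maintain a set $U$ of voters. We replace each member of an optimal committee $O$ by a candidate that looks almost the same on $U$ and has almost the same residual. The voters outside $U$ give $O$ at most $\res_U(O)$. The replacements earn about this much if they barely overlap outside $U$. If the greedy choice cannot avoid overlap, then the members of $O$ also overlap the replacements. In that case, adding the replacements' voters to $U$ reduces $\res_U(O)$, which can happen only a few times.

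We begin by making all residuals small.

\begin{lemma}\label{lem:start}
In polynomial time we can find $B_0\subseteq\C$ with $|B_0|\le4k\lceil\log k\rceil$ such that $\res_{N(B_0)}(c)\le3\opt/k$ for every $c\in\C$.
\end{lemma}
\begin{proof}
Repeatedly add a candidate of largest residual with respect to the voters covered so far. Run $\lceil\log k\rceil$ phases of $4k$ steps, stopping early if all residuals vanish. If every phase at least halves the largest residual, the final residuals are at most $1/k\le\opt/k$.

Otherwise, some phase starts with largest residual $x$, and each of its steps covers new weight at least $x/2$. The voters newly covered in this phase have total weight $y\ge2kx$. Let $m_v\ge1$ be the number of candidates of the phase approved by such a voter $v$. Then $\sum_v w_vm_v\le4kx\le2y$.

Choose $k$ of these $4k$ candidates uniformly at random. A given candidate is chosen with probability $1/4$, and a given pair with probability at most $1/16$. So $v$ approves exactly one chosen candidate with probability at least $1/4-(m_v-1)/16$. All satisfaction values are nonnegative, and hence
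\[
\opt\ge y/4-y/16\ge3kx/8.
\]
Thus $x\le3\opt/k$, and residuals never increase.
\end{proof}

\paragraph{Classes of candidates.}
Let $\delta=\epsilon/(8k^2)$. Given $B\subseteq\C$ and $U=N(B)$, we partition $\C$ into \emph{$B$-classes} so that any two candidates $c,c'$ in one class satisfy
\begin{equation}\label{eq:class}
w\bigl((N(c)\triangle N(c'))\cap U\bigr)\le\delta
\qquad\text{and}\qquad
|\res_U(c)-\res_U(c')|\le\delta.
\end{equation}
Treat the first expression as a distance. Choose a maximal set of centers at pairwise distance more than $\delta/2$, and assign each candidate to a nearest center. Then split each cluster according to $\lfloor\res_U(c)/\delta\rfloor$. This takes polynomial time. Since $w(U)\le|B|$, Proposition~\ref{prop:pack} bounds the number of classes by $((|B|+1)/\delta)^{O(d)}$.

A sequence $F_1,\dots,F_p$ of classes is \emph{admissible} if each class $F$ occurs at most $|F|$ times. For such a sequence, the procedure \textsc{Pick} chooses, for $a=1,\dots,p$, a candidate $c_a\in F_a\setminus\{c_1,\dots,c_{a-1}\}$ with the smallest \emph{overlap}
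\[
w\bigl((N(c_a)\cap N(\{c_1,\dots,c_{a-1}\}))\setminus U\bigr).
\]
It returns $\{c_1,\dots,c_p\}$.

\begin{lemma}\label{lem:progress}
Let $|O|\le k$, and take an admissible sequence in which each $B$-class $F$ occurs at least $|O\cap F|$ times. Let $H$ be the output of \textsc{Pick}, and let $U=N(B)$ and $U'=N(B\cup H)$. Then some $S\subseteq H$ with $|S|=|O|$ satisfies
\[
\sco(S)\ge\sco(O)-2\bigl(\res_U(O)-\res_{U'}(O)\bigr)-\epsilon/2.
\]
\end{lemma}
\begin{proof}
Assign to each $o\in O$ a different position of the sequence that holds its class. Let $c(o)$ be the candidate picked there, and let $x(o)$ be its overlap. Put $S=\{c(o):o\in O\}$. We claim that
\begin{equation}\label{eq:overlap}
x(o)\le\res_U(o)-\res_{U'}(o)+\delta.
\end{equation}
If $o$ was still available at this position, then $x(o)$ is at most the overlap of $o$. That overlap counts only voters of $N(o)\cap(U'\setminus U)$. If $o$ had been picked earlier, then $\res_{U'}(o)=0$ and $x(o)\le\res_U(c(o))\le\res_U(o)+\delta$. This proves~\eqref{eq:overlap}.

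By~\eqref{eq:class}, the voters of $U$ who approve different numbers of members of $O$ and $S$ have weight at most $k\delta$. Since $0\le f_v\le kw_v$, the loss on $U$ is at most $k^2\delta$.

Outside $U$, AV-domination shows that $O$ earns at most $\res_U(O)$. A voter who approves $m\ge1$ members of $S$ contributes at least $w_vm-2w_v(m-1)$. Indeed, this expression equals $w_v$ for $m=1$ and is nonpositive for $m\ge2$. Over the voters of $N(S)\setminus U$, the terms $w_vm$ sum to $\res_U(S)\ge\res_U(O)-k\delta$. The terms $w_v(m-1)$ sum to at most $\sum_o x(o)$. By~\eqref{eq:overlap}, the loss outside $U$ is at most $2(\res_U(O)-\res_{U'}(O))+3k\delta$. Finally, $k^2\delta+3k\delta\le\epsilon/2$.
\end{proof}

\begin{center}
\fbox{\parbox{0.94\textwidth}{
{\bf Algorithm 1.} Let $h=\lceil12/\epsilon\rceil$. Call \textsc{Search}$(B_0,h)$ and return the best recorded committee.

\smallskip
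\textsc{Search}$(B,i)$: If $i=0$, stop. Otherwise compute the $B$-classes. For each admissible sequence of length at most $k$, compute the output $H$ of \textsc{Pick}, record $H$, and call \textsc{Search}$(B\cup H,i-1)$.
}}
\end{center}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $O$ be optimal. Follow the branch that always chooses the sequence of classes of the members of $O$. By Lemma~\ref{lem:start}, the quantity $\res_{N(B)}(O)$ starts at a value of at most $3\opt$. It never increases and stays nonnegative. So in one of the $h$ rounds it drops by at most $\epsilon\opt/4$. In that round $|H|=|O|$, and Lemma~\ref{lem:progress} gives
\[
\sco(H)\ge\opt-\epsilon\opt/2-\epsilon/2\ge(1-\epsilon)\opt.
\]
Throughout the search, $|B|\le|B_0|+kh$. Hence each call has $(k/\epsilon)^{O(d)}$ classes and $(k/\epsilon)^{O(dk)}$ children. The depth is $h$, which gives the running time.
\end{proof}

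Applying Theorem~\ref{thm:alg} to $\bar f$ and using~\eqref{eq:trunc} proves Theorem~\ref{thm:main}(a). Lemma~\ref{lem:owa} gives the following.

\begin{corollary}\label{cor:owa}
For every fixed $D$, OWA committee selection in $D$-Euclidean elections admits an FPT-AS whenever $\lambda_1+\dots+\lambda_i\le i\lambda_1$ for all $i\le k$.
\end{corollary}

This covers every non-increasing vector, and also the Hurwicz vectors $(p,0,\dots,0,1-p)$ with $p\ge1/k$.

\section{Lossy Kernel for AV-Dominated Rules}\label{sec:kernel}

\begin{theorem}\label{thm:kernel}
Fix $d$ and $\epsilon\in(0,\frac12)$. An AV-dominated instance of VC-dimension at most $d$ can be reduced in polynomial time to an instance of \prob{} of size polynomial in $k$, with the same $k$ and a subset of the candidates. Every $\beta$-approximate solution of the new instance is a $(1-2\epsilon)\beta$-approximate solution of the original one.
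\end{theorem}
\begin{proof}
\emph{Reducing the number of candidates.} Start with $B=B_0$ and run $h=\lceil12/\epsilon\rceil$ rounds without branching. In each round, list every $B$-class $F$ exactly $\min\{k,|F|\}$ times, run \textsc{Pick}, and add its output to $B$. Lemma~\ref{lem:progress} applies to an optimal committee in every round. As in the proof of Theorem~\ref{thm:alg}, the final set $B$ contains a solution of score at least $(1-\epsilon)\opt$. A round adds at most $k((|B|+1)/\delta)^{O(d)}$ candidates, so in the end $|B|\le(k/\epsilon)^{(2d)^{O(1/\epsilon)}}$. Delete all other candidates.

\emph{Reducing the number of voters.} Delete the voters with empty ballots. Merge voters with equal ballots by adding their tables. The family of ballots has VC-dimension less than $2^{d+1}$, so the Sauer--Shelah lemma leaves $n'\le(|B|+1)^{2^{d+1}}$ voters (see~\cite[Chapter~10]{Mat} for both facts). A merged voter has weight at most $1$, so her table entries are at most $k$. Round every entry down to a multiple of $\epsilon/n'$. The instance now has size polynomial in $k$. No score increases, and none decreases by more than $\epsilon\le\epsilon\opt$.
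\end{proof}

This is an approximate kernel in the sense of~\cite{LPRS}. By~\eqref{eq:trunc}, it gives the ratio $(1-2\epsilon)\alpha(f)$ for every linearly bounded rule $f$. Solving a kernel of any computable size by brute force gives an FPT algorithm with the same ratio. So, under PIH, Theorem~\ref{thm:main}(b) excludes every constant ratio above $\alpha(f)$.

\section{Hardness of Approximation}\label{sec:hard}

\paragraph{Overview of the reduction.}
We encode a constraint problem in $k$ \emph{slots}. The intended committee takes one candidate from each slot. The difficulty is that a committee need not have this form. It may take many similar candidates from one slot, or concentrate on a small set of slots. We cannot charge a penalty for this, because the rule $f$ is given to us. The reduction has three ingredients.
\begin{enumerate}
\item A candidate holds a slice of one symmetric tensor. Candidates in $j$ different slots can compute a common digest of their slices, as in the key distribution schemes of Blom~\cite{Blom} and Blundo et al.~\cite{Blundo}. These digests separate almost all members of any set of up to $k/\epsilon$ candidates from one slot.
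\item Each slot is a line in a vector space, and the slice is the slope of an affine function on that line. This uses a vector-valued Hadamard code, as in~\cite{Lin,GLRSW}. Two points determine the function, which makes the profile $K_{2,2}$-free.
\item The directions of the lines are spread out, so that a small set of slots rarely interacts with itself.
\end{enumerate}
These ingredients constrain each other. The digests must work for sets larger than the total number of slots, and that number grows with the number of digests. We use $R$ linear maps, three at a time. The fraction of collisions is then $O(R^{-3}\log k)$, while $\log k=O(R^2)$.

\subsection{Agreement games}

An \emph{agreement game} $\cG$ has a set $\A$ of questions and a set $\Omega$ of tests. Each question $A$ has a nonempty label set $\Sigma_A$. Each test $\omega$ has an equivalence relation $\sim_\omega$ on $\A$ and, for every $A$, a map $\pi_{\omega,A}$ defined on $\Sigma_A$. To play, choose $\omega$ and $A$ uniformly and independently, and choose $A'$ uniformly from the $\sim_\omega$-class of $A$. The \emph{value} $\val(\cG)$ is the maximum, over pairs of labelings $\sigma,\sigma'$, of
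\[
\Pr\bigl[\pi_{\omega,A}(\sigma(A))=\pi_{\omega,A'}(\sigma'(A'))\bigr].
\]
The game is \emph{satisfiable} if this probability is $1$ for some $\sigma=\sigma'$. It is \emph{$T$-mixing} if
$|\E[\psi(A)\overline{\psi'(A')}]|\le\|\psi\|\,\|\psi'\|/T$
for all functions $\psi,\psi'$ on $\A$ of mean zero, where $\|\psi\|^2=\E|\psi|^2$.

We use Rao's parallel repetition theorem~\cite{Rao}: if a two-prover projection game has value at most $1-\theta$, then its $p$-fold repetition has value at most $(1-\theta/2)^{c\theta p}$, for an absolute constant $c>0$.

\begin{lemma}\label{lem:game}
Fix positive integers $T$ and $p$. A 2-CSP with $\kappa$ constraints can be turned in polynomial time into a $T$-mixing game $\cG$ with $|\A|=(2\kappa)^{Tp}$ and $|\Omega|=(2T)^p$. If the CSP is satisfiable, so is $\cG$. If every assignment violates at least a $\gamma$ fraction of the constraints, then
\[
\val(\cG)\le\min\bigl\{1-\gamma/4,\ (1-\gamma/8)^{c\gamma p/4}\bigr\}.
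\]
\end{lemma}
\begin{proof}
An \emph{incidence} is a constraint together with one of its two variables. Its labels are the satisfying pairs of the constraint. Consider the following projection game. The first prover receives $T$ independent uniform incidences and labels them. A test $(a,b)\in[T]\times\{0,1\}$ is chosen uniformly and sent to the second prover. If $b=0$, he also receives the constraint of the $a$-th incidence and must report its label. If $b=1$, he receives its variable and must report the value that the label gives to it.

Fix $a$ and all incidences except the $a$-th. The second prover's answers for $b=1$ form an assignment. For each constraint that it violates, one of the two incidences fails one of the two tests. So the value is at most $1-\gamma/4$.

Repeat this game $p$ times. Let $\A$ be the first prover's questions, with her answers as labels, and let $\Omega$ be the $p$-tuples of tests. Put $A\sim_\omega A'$ if the second prover receives the same question for $A$ and $A'$. Let $\pi_{\omega,A}$ give the answer required of him. A satisfying assignment makes $\cG$ satisfiable. In general, the second prover can sample $A'$ himself and answer $\pi_{\omega,A'}(\sigma'(A'))$. So $\val(\cG)$ is at most the value of the repeated game.

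For $p=1$, the transition operator from $A$ to $A'$ is an average of $2T$ orthogonal projections. The projection for $(a,b)$ has its range among the functions of the $a$-th incidence. Mean-zero functions of different incidences are orthogonal. Hence the eigenvalues on mean-zero functions lie in $[0,1/T]$. For general $p$ the operator is the $p$-th tensor power, which has the same property.
\end{proof}

The next proposition is the core of all our lower bounds.

\begin{proposition}\label{prop:red}
Fix integers $j\ge2$ and $T\ge4$. There is a deterministic algorithm that takes a $T$-mixing game $\cG$ and a rational $\eta\in(0,1)$, and runs in FPT time with parameter $(|\A|,|\Omega|,\eta)$. It outputs integers $r$ and $k$ with $1/\eta\le r\le k$ that depend only on this parameter. It also outputs a $K_{2,2}$-free profile graph whose candidates $\C=\C_1\uplus\dots\uplus\C_j$ all have degree $r$. The following hold.
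\begin{enumerate}
\item[(i)] If $\cG$ is satisfiable, there is a $j$-fold committee of size $k$.
\item[(ii)] Every $S\subseteq\C_i$ with $|S|\le k/\eta$ satisfies $|N(S)|\ge(1-\eta)r|S|$.
\item[(iii)] Let $S\subseteq\C_i$ and $S'\subseteq\C_{i'}$ with $i\ne i'$, and put $\mu=j(|S|+|S'|)/(2k)$. Then
\[
|N(S)\cap N(S')|\le\frac{rk}{j}(\beta+\eta\mu).
\]
Here we may take $\beta=B^3\val(\cG)+\frac{2\mu^2}{B+1}+\frac{4\mu}{T}$ for any integer $B\ge0$. If $\mu\le1$, we may also take $\beta=(8+\val(\cG))/9$.
\end{enumerate}
\end{proposition}

\subsection{Two lemmas on subspaces}

The first lemma is the usual random construction of a subspace design, a notion due to Guruswami and Xing~\cite{GX}.

\begin{lemma}\label{lem:design}
Let $\F$ be a finite field, and let $K,R,k^*,s$ be positive integers with $s\ge Rk^*+2$. There are matrices $\Psi_1,\dots,\Psi_R\in\F^{s\times Ks}$ such that, for every $q$ and every subspace $W\subseteq\F^{Ks}\otimes\F^q$ of dimension at most $k^*$,
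\[
\E_{b\in[R]}\dim\bigl(W\cap\ker(\Psi_b\otimes\Id)\bigr)\le\frac{2K}{R}\dim W.
\]
\end{lemma}
\begin{proof}
First let $q=1$, and choose the matrices uniformly and independently. If the bound fails for a subspace $W$ of dimension $w\ge1$, there are subspaces $W_b\subseteq W\cap\ker\Psi_b$ of total dimension at least $2Kw$. There are at most $|\F|^{Ksw+Rw^2}$ choices of $W$ and subspaces $W_1,\dots,W_R$ of $W$. For a choice of that total dimension, the probability that every $\Psi_b$ vanishes on $W_b$ is at most $|\F|^{-2Ksw}$. So the failure probability is at most
\[
\sum_{w=1}^{k^*}|\F|^{-w(Ks-Rw)}\le\sum_{w\ge1}|\F|^{-2w}<1.
\]

For general $q$, view the elements of $W$ as matrices with $q$ columns. Let $W^{(a)}$ consist of the $a$-th columns of those elements whose earlier columns vanish. Then $\dim W=\sum_a\dim W^{(a)}$. The corresponding space for $W\cap\ker(\Psi_b\otimes\Id)$ is contained in $W^{(a)}\cap\ker\Psi_b$. Summing the case $q=1$ over $a$ proves the bound.
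\end{proof}

The second lemma follows from a discrete Brascamp--Lieb inequality~\cite{CDKSY}. Brakensiek et al.~\cite{BCDZ} used such inequalities with subspace designs for list recovery. We include a direct proof.

\begin{lemma}\label{lem:entropy}
Let $S$ be a nonempty subset of a finite vector space. Let $Q$ be a random subspace with $\E\dim(W\cap Q)\le\theta\dim W$ for every subspace $W$ of $\operatorname{span}S$. Then the expected number of cosets of $Q$ that meet $S$ is at least $(1-\theta\log|S|)|S|$.
\end{lemma}
\begin{proof}
Intersecting $Q$ with $\operatorname{span}S$, we may assume that $S$ spans the space. Let $x$ be uniform in $S$, and let $e(W)$ be the conditional entropy of $x$ given the coset $x+W$. This function is monotone. It is $0$ on the zero subspace and $\log|S|$ on the whole space. The cosets $x+W$ and $x+W'$ together determine $x+(W\cap W')$, and each of them determines $x+W+W'$. Submodularity of entropy therefore gives
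\[
e(W)+e(W')\le e(W\cap W')+e(W+W').
\]
Starting from $W_0=0$, choose $W_a\supsetneq W_{a-1}$ to maximize the slope
\[
s_a=\frac{e(W_a)-e(W_{a-1})}{\dim W_a-\dim W_{a-1}},
\]
until $W_p$ is the whole space. Put $s_{p+1}=0$. The slopes are nonnegative. They are also non-increasing, since otherwise $W_{a+1}$ would have been a better choice than $W_a$.

Let $Q_a=Q\cap W_a$. Then
\[
e(Q_a)-e(Q_{a-1})\le e(Q_a+W_{a-1})-e(W_{a-1})\le s_a(\dim Q_a-\dim Q_{a-1}).
\]
Summing by parts and taking expectations, we get
\[
\E\,e(Q)\le\sum_a(s_a-s_{a+1})\,\E\dim Q_a\le\theta\sum_a(s_a-s_{a+1})\dim W_a=\theta\log|S|.
\]
If the cosets of $Q$ split $S$ into nonempty parts of sizes $n_1,n_2,\dots$, then $\sum_b(n_b-1)\le\sum_b n_b\log n_b=|S|\,e(Q)$. The lemma follows.
\end{proof}

\subsection{Constructing the profile}

We now begin the proof of Proposition~\ref{prop:red}. Let $K=j|\A|$, and let $R$ be a large integer, fixed below. In estimates involving $R$, the $O(\cdot)$ notation hides constants that depend on $j,T,|\A|,|\Omega|$ and $\eta$.

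\paragraph{Types and matchings.}
Let $J=([j]\times\A)\uplus[R]$. A \emph{seed} is a tuple
\[
z=(b_1,b_2,b_3;\ a_0,a_1,a_2,a_3;\ m)\ \in\ Z:=[R]^3\times[T]^4\times[T]^J.
\]
A \emph{type} is a triple $\tau=(i,A,z)\in[j]\times\A\times Z$. We call $i$ its \emph{part}.

For each test $\omega$ and each class $\mathcal B$ of $\sim_\omega$, fix a cyclic order on $\mathcal B\times Z$. Let $\cH=\Omega\times[\,|\A|!\,|Z|\,]^j$, and call its elements \emph{matchings}. A matching $h=(\omega,s_1,\dots,s_j)$ partitions the types into the \emph{groups}
\[
\{(i,y+s_i):i\in[j]\},\qquad y\in\A\times Z,
\]
where $y+s_i$ is the $s_i$-th successor of $y$ in its cyclic order for $\omega$. A group has one type from each part, and its questions are $\sim_\omega$-equivalent. Every cycle length divides $|\A|!\,|Z|$, which gives the following property.
\begin{description}
\item[(M)] Fix a type $(i,A,z)$ and choose $h$ uniformly. Then $\omega$ is uniform. Given $\omega$, the other $j-1$ members of the type's group are independent. Each has a uniform question in the class of $A$ and an independent uniform seed.
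\end{description}
Put $D=|\cH|$. We have $2^R\le D\le2^{O(R)}$.

\paragraph{Slots.}
Let $r$ be the smallest prime with $r\ge(2D/\eta)^8$, so that $\log r=O(R)$. Let $\F=\F_r$, and view $[T]$ as a set of nonzero field elements. Let $\cE=(\F^J)^5$, and write $e_u$ for the unit vectors of $\F^J$. The \emph{direction} of the type $\tau=(i,A,z)$ is
\[
x_\tau=\bigl(m,\ e_{(i,A)}+a_0m,\ e_{b_1}+a_1m,\ e_{b_2}+a_2m,\ e_{b_3}+a_3m\bigr)\in\cE.
\]
Types in different parts have linearly independent directions. Indeed, suppose that $x_{\tau'}=cx_\tau$. The first two components show that $e_{(i',A')}-ce_{(i,A)}$ is a multiple of $m$. This vector is nonzero and has at most two nonzero entries, while $m$ has $|J|\ge3$ nonzero entries. That is a contradiction.

A \emph{slot} is a pair $(\tau,\ell)$, where $\ell$ is an affine line of $\cE$ with direction $x_\tau$. The committee size is the number of slots,
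\[
k=j\,|\A|\,|Z|\,r^{5|J|-1}.
\]
Put $k^*=\lceil k/\eta\rceil$. Then $\log k^*=O(R^2)$, so for all large $R$,
\begin{equation}\label{eq:R}
2j(2K/R)^3\log k^*\le\eta.
\end{equation}

\paragraph{A coloring of the points.}
Each point of $\cE$ will use just one matching.

\begin{claim}\label{cl:color}
For all large $R$, there is a map $\chi\colon\cE\to\cH$ with the following properties for every $h\in\cH$.
\begin{description}
\item[(C1)] Every affine line has at most $2r/D$ points of color $h$.
\item[(C2)] For every $P\in\cE$ and all linearly independent $x,x'\in\cE$, the matrix with entries $\mathbf 1[\chi(P+ax+a'x')=h]-1/D$, for $a,a'\in\F$, has spectral norm at most $\eta r/D$.
\end{description}
\end{claim}
\begin{proof}
Color the points uniformly and independently. Consider the number of points of a given color on a line, and the inner product of two distinct rows of a matrix in (C2). Each is a sum of $r$ independent terms in $[-1,1]$. Their means are $r/D$ and $0$, respectively. By Hoeffding's inequality, each deviates from its mean by more than $r^{3/4}$ with probability at most $2e^{-\sqrt r/2}$. There are $2^{O(R^2)}$ such quantities, and $\sqrt r\ge2^R$. So for large $R$ some coloring has no such deviation.

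Property (C1) follows from $r^{3/4}\le r/D$. For a matrix $\Gamma$ as in (C2), the absolute row sums of $\Gamma\Gamma^{\top}$ are at most $r+r^{7/4}\le(\eta r/D)^2$. This proves (C2).
\end{proof}

Fix the least $R$ for which~\eqref{eq:R} holds and such a coloring exists. Let $s=j(Rk^*+2)$ and $n=Ks$. Take $\Psi_1,\dots,\Psi_R$ from Lemma~\ref{lem:design}. We find $R$, $\chi$ and these matrices by exhaustive search; for the matrices, only the case $q=1$ needs checking. The time for this does not depend on the label sets. Note that $s$ is chosen after $k$ and does not affect it.

\paragraph{Slices.}
Split the coordinates of $\F^n$ into $K$ blocks of size $s$, indexed by $u\in[j]\times\A$. Let $\Psi_u\in\F^{s\times n}$ select block $u$. We now have a matrix $\Psi_u$ for every $u\in J$. For $P=(y_1,\dots,y_5)\in\cE$, let $\Phi(P)\in\F^{5s\times n}$ be the stack of the five matrices $\sum_{u\in J}y_a(u)\Psi_u$. The map $\Phi$ is linear. Write $\Phi_\tau=\Phi(x_\tau)$. By subtracting multiples of the first block of rows of $\Phi_\tau$ from the other four, we recover
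\begin{equation}\label{eq:recover}
\Psi_{(i,A)},\quad\Psi_{b_1},\quad\Psi_{b_2},\quad\Psi_{b_3}.
\end{equation}

Split each block of coordinates into $j$ equal segments. A tuple in $[n]^j$ is \emph{reserved for $u$} if its first entry lies in block $u$ and, for each $a\in[j]$, its $a$-th entry lies in the $a$-th segment of some block. Each $u\in[j]\times\A$ has $sn^{j-1}/j^j$ reserved tuples. No two distinct reserved tuples are permutations of each other.

Let $\nu$ be the least positive integer with $r^{\nu sn^{j-1}/j^j}\ge\max_A|\Sigma_A|$. For each $u=(i,A)$, encode the labels in $\Sigma_A$ injectively as assignments of vectors in $\F^\nu$ to the tuples reserved for $u$. A \emph{slice} is an element of
\[
\cY=\F^{5s}\otimes(\F^n)^{\otimes(j-1)}\otimes\F^\nu.
\]
By the minimality of $\nu$,
\begin{equation}\label{eq:size}
|\cY|\le r^{5sn^{j-1}}\cdot\bigl(\max_A|\Sigma_A|\bigr)^{5j^j}.
\end{equation}

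Let $Y$ be a slice and $\tau=(i,A,z)$ a type. Apply to the first factor of $Y$ the row operation that turns $\Phi_\tau$ into $\Psi_{(i,A)}$. The result assigns a vector of $\F^\nu$ to each tuple whose first entry lies in block $(i,A)$. We call $Y$ \emph{valid for $\tau$} if the entries at the reserved tuples encode a label. We denote that label by $\lab_\tau(Y)$.

\paragraph{Digests.}
Let $g=\{\tau_1,\dots,\tau_j\}$ be a group, with $\tau_i$ in part $i$. Define a linear map
\[
\dig_{g,i}\colon\cY\to(\F^{5s})^{\otimes j}\otimes\F^\nu
\]
as follows. Apply the matrices $\Phi_{\tau_{i'}}$, for $i'\ne i$ in increasing order, to the $j-1$ middle factors. Then move the first factor to position $i$. If $X\in(\F^n)^{\otimes j}\otimes\F^\nu$ is symmetric in its first $j$ factors, then
\begin{equation}\label{eq:digest}
\dig_{g,i}\bigl((\Phi_{\tau_i}\otimes\Id)X\bigr)=(\Phi_{\tau_1}\otimes\dots\otimes\Phi_{\tau_j}\otimes\Id)X.
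\end{equation}
The right side does not depend on $i$.

\paragraph{Candidates and voters.}
Let $\tau=(i,A,z)$. The slot $(\tau,\ell)$ contains one candidate for each pair $(Y,\phi)$ such that $Y$ is valid for $\tau$ and $\phi\colon\ell\to\cY$ satisfies
\[
\phi(P+ax_\tau)=\phi(P)+aY\qquad(P\in\ell,\ a\in\F).
\]
These candidates belong to $\C_i$. For $P\in\ell$, let $\omega$ be the test of the matching $\chi(P)$, and let $g$ be the group of $\tau$ in that matching. The candidate $(Y,\phi)$ is approved by the voter named
\[
\bigl(P,\ g,\ \pi_{\omega,A}(\lab_\tau(Y)),\ \dig_{g,i}(Y),\ \phi(P)\bigr).
\]
There are no other voters or approvals. Thus each candidate has exactly $r$ voters, one at each point of its line. There are at most $k|\cY|^2$ candidates, so~\eqref{eq:size} gives the running time in Proposition~\ref{prop:red}.

\subsection{Analysis of the profile}

\begin{claim}
The profile is $K_{2,2}$-free, and property (i) holds.
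\end{claim}
\begin{proof}
Suppose that two candidates share two voters. These voters lie at distinct points, so the candidates have the same line. Their directions are then parallel, so they are in the same part. Their types belong to the group named by a shared voter, and so the types are equal. Finally, their functions $\phi$ agree at two points, which determines both $Y$ and $\phi$. The candidates are therefore equal.

Let $\sigma$ satisfy $\cG$. Since reserved tuples are not permutations of each other, there is a symmetric tensor $X$ whose entries reserved for each $(i,A)$ encode $\sigma(A)$. In slot $(\tau,\ell)$, choose
\[
Y=(\Phi_\tau\otimes\Id)X,\qquad\phi(P)=(\Phi(P)\otimes\Id)X.
\]
This is a candidate with label $\sigma(A)$. Fix a point $P$ and a group $g$ of $\chi(P)$. Exactly $j$ slots have their type in $g$ and their line through $P$. Their chosen candidates have the same projection, because $\sigma$ satisfies $\cG$. They have the same digest by~\eqref{eq:digest}, and they have the same value $\phi(P)$. So they share their voter at $P$, and the committee is $j$-fold.
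\end{proof}

\begin{claim}
Property (ii) holds.
\end{claim}
\begin{proof}
A voter's point and group determine one slot in each part. So different slots of one part share no voters, and we may assume that $S$ is a nonempty subset of one slot $(\tau,\ell)$.

Let $W'\subseteq\cY$ be a subspace of dimension at most $k^*$, and let $g$ be the group of $\tau$ in a uniform matching. We first show that
\begin{equation}\label{eq:kernel}
\E\dim(W'\cap\ker\dig_{g,i})\le(j-1)(2K/R)^3\dim W'.
\end{equation}
Up to a reordering of factors, $\dig_{g,i}$ is a composition of $j-1$ maps. The dimension lost from $W'$ is the sum of the dimensions lost in these steps. Condition on the earlier steps, and let $W''$ be the current image of $W'$. By (M), the indices $b_1,b_2,b_3$ of the next type are independent and uniform. By~\eqref{eq:recover}, a vector killed in this step is killed by each of $\Psi_{b_1},\Psi_{b_2},\Psi_{b_3}$, acting on the relevant factor. Apply Lemma~\ref{lem:design} three times, each time to the part of $W''$ killed so far. The expected loss in this step is at most $(2K/R)^3\dim W''$. This proves~\eqref{eq:kernel}.

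The pairs $(Y,\phi)$ for this slot, valid or not, form a vector space. For $P\in\ell$, let $g(P)$ be the group of $\tau$ in $\chi(P)$. Let $Q_P$ be the kernel of the linear map
\[
(Y,\phi)\mapsto(\dig_{g(P),i}(Y),\phi(P)).
\]
Candidates in different cosets of $Q_P$ have different voters at $P$.

Let $W$ be a subspace of $\operatorname{span}S$, and let $W'$ be its image under $(Y,\phi)\mapsto Y$. Then $\dim W'\le\dim W\le|S|\le k^*$. This projection is injective on $Q_P$, because $Y=0$ and $\phi(P)=0$ force $\phi=0$. Hence
\[
\dim(W\cap Q_P)\le\dim(W'\cap\ker\dig_{g(P),i}).
\]
By (C1), the average of the right side over $P\in\ell$ is at most twice its average over a uniform matching. By~\eqref{eq:kernel}, it is at most $2j(2K/R)^3\dim W$. Lemma~\ref{lem:entropy} and~\eqref{eq:R} now show that $S$ has on average at least $(1-\eta)|S|$ voters per point of $\ell$.
\end{proof}

For property (iii), fix $i\ne i'$ and consider the following experiment. Choose $(\omega,A,A')$ as in the game. Independently, choose uniform seeds $z,z'$ and a uniform point $P\in\cE$. Let $\tau=(i,A,z)$ and $\tau'=(i',A',z')$. The experiment selects the two slots
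\[
(\tau,\,P+\F x_\tau)\qquad\text{and}\qquad(\tau',\,P+\F x_{\tau'}).
\]
Each is uniform among the $k/j$ slots of its part.

\begin{claim}\label{cl:mix}
Take sets of slots of densities $p$ and $p'$ in parts $i$ and $i'$. The probability that both selected slots lie in these sets is at most
\[
pp'+\frac2T\sqrt{p(1-p)\,p'(1-p')}.
\]
\end{claim}
\begin{proof}
First fix $A$ and a nonzero $\theta=(\theta_*,\theta_0,\theta_1,\theta_2,\theta_3)\in\cE$. Given $b_1,b_2,b_3$, the inner product $\theta\cdot x_\tau$ is a constant plus $(\theta_*+\sum_c a_c\theta_c)\cdot m$. The vector in parentheses vanishes with probability at most $1/T$. When it does not vanish, its product with $m$ takes any given value with probability at most $1/T$. Thus
\begin{equation}\label{eq:bias}
\Pr_z[\theta\cdot x_\tau=0]\le2/T.
\end{equation}

Let $\psi(A,z,P)$ be the indicator of the first set minus $p$, and define $\psi'$ in the same way. Let $\psi_\theta(A,z)$ and $\psi'_\theta(A',z')$ be their Fourier coefficients in $P$. The probability in the claim equals
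\[
pp'+\sum_{\theta\in\cE}\E_{A,A'}\Bigl[\E_z\psi_\theta(A,z)\cdot\overline{\E_{z'}\psi'_\theta(A',z')}\Bigr].
\]
For $\theta=0$, both factors are functions of mean zero on $\A$. Since $\cG$ is $T$-mixing, this term is at most $\|\psi_0\|\,\|\psi'_0\|/T$.

Now let $\theta\ne0$. The function $\psi$ is invariant under $P\mapsto P+x_\tau$, so $\psi_\theta(A,z)=0$ unless $\theta\cdot x_\tau=0$. By~\eqref{eq:bias} and Cauchy--Schwarz, $|\E_z\psi_\theta(A,z)|^2\le\frac2T\E_z|\psi_\theta(A,z)|^2$. The same holds for $\psi'$. So the term for $\theta$ is at most $\frac2T\|\psi_\theta\|\,\|\psi'_\theta\|$ in absolute value.

By Cauchy--Schwarz and Parseval's identity, the whole sum is at most $\frac2T\|\psi\|\,\|\psi'\|$. Finally, $\|\psi\|^2=p(1-p)$ and $\|\psi'\|^2=p'(1-p')$.
\end{proof}

Let $S,S'$ and $\mu$ be as in (iii). Let $L\subseteq S$ and $L'\subseteq S'$ be the members that lie in the two selected slots. Then $\E(|L|+|L'|)/2=\mu$. Let $L_y$ be the set of members of $L$ whose label has projection $y$ under $\pi_{\omega,A}$. Define $L'_y$ likewise, and put
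\[
M=\sum_y\min\{|L_y|,|L'_y|\}.
\]

\begin{claim}\label{cl:transfer}
$|N(S)\cap N(S')|\le\frac{rk}{j}(\E M+\eta\mu)$.
\end{claim}
\begin{proof}
Fix a matching $h$ with test $\omega$, and one of its groups $g$. Let $\tau$ and $\tau'$ be the members of $g$ in parts $i$ and $i'$. Then $L$, $L'$ and $M$ are functions of $P$. Suppose that $\chi(P)=h$. Each candidate has one voter at $P$, and this voter names its projection. So at most $M$ voters with point $P$ and group $g$ lie in $N(S)\cap N(S')$.

Let $v(L)$ be the vector indexed by the pairs $(y,q)$, $q\ge1$, with entries $\mathbf 1[|L_y|\ge q]$. Define $v(L')$ likewise. The inner product of these vectors is $M$, and their squared Euclidean lengths are $|L|$ and $|L'|$.

Partition $\cE$ into planes $\Pi=\{P_0+ax_\tau+a'x_{\tau'}\}$. Within a plane, $L$ depends only on $a'$, and $L'$ only on $a$. Apply (C2) to each coordinate $(y,q)$, use the arithmetic--geometric mean inequality, and sum over the coordinates. This gives
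\[
\sum_{P\in\Pi}\Bigl(\mathbf 1[\chi(P)=h]-\frac1D\Bigr)M
\le\frac{\eta r}{D}\cdot\frac{\sum_{a'}|L|+\sum_a|L'|}{2}
=\frac{\eta}{D}\sum_{P\in\Pi}\frac{|L|+|L'|}{2}.
\]
Summing over planes, groups and matchings, we get
\[
|N(S)\cap N(S')|\le\frac1D\sum_{h}\sum_{g}\sum_{P\in\cE}\Bigl(M+\eta\frac{|L|+|L'|}{2}\Bigr).
\]
The sum has $D\,|\A|\,|Z|\,|\cE|=D\cdot rk/j$ terms. By (M), a uniform term has the distribution of our experiment.
\end{proof}

\begin{claim}\label{cl:beta}
For both choices of $\beta$ in (iii), we have $\E M\le\beta$.
\end{claim}
\begin{proof}
Fix $P,z,z'$. Then $L$ depends only on $A$, and $L'$ only on $A'$. Label each $A$ by the label of a uniform member of $L$, or arbitrarily if $L$ is empty. Independently, do the same for $A'$ and $L'$. If $M>0$ and $|L|,|L'|\le B$, the two projections agree with probability at least $1/B^2$. So this event has probability at most $B^2\val(\cG)$, and
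\begin{equation}\label{eq:short}
\E\bigl[M\cdot\mathbf 1[|L|,|L'|\le B]\bigr]\le B^3\val(\cG).
\end{equation}
For $B=0$, this inequality is trivial.

For $a\ge1$, let $p_a=\Pr[|L|\ge a]$, $p'_a=\Pr[|L'|\ge a]$ and $q_a=(p_a+p'_a)/2$. Then $\sum_aq_a=\mu$. Since $M\le\min\{|L|,|L'|\}$, Claim~\ref{cl:mix} and Markov's inequality give
\begin{align*}
\E\bigl[M\cdot\mathbf 1[|L|>B]\bigr]
&\le\sum_{a\ge1}\Pr\bigl[|L|\ge\max\{a,B+1\},\ |L'|\ge a\bigr]\\
&\le\sum_{a\ge1}\Bigl(p_{B+1}p'_a+\frac2Tq_a\Bigr)
\le\frac{\E|L|\cdot\E|L'|}{B+1}+\frac{2\mu}{T}
\le\frac{\mu^2}{B+1}+\frac{2\mu}{T}.
\end{align*}
The same bound holds with $L$ and $L'$ exchanged. Together with~\eqref{eq:short}, this proves the first choice.

Now let $\mu\le1$. Since $T\ge4$, Claim~\ref{cl:mix} gives
\[
\E M\le\sum_a\Bigl(q_a^2+\frac12q_a(1-q_a)\Bigr)=\sum_aq_a\frac{1+q_a}{2}\le\frac{1+q_1}{2}.
\]
On the other hand, use~\eqref{eq:short} with $B=1$, and note that $x\le2(x-1)$ for $x\ge2$. This gives
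\[
\E M\le\val(\cG)+2\sum_{a\ge2}(p_a+p'_a)\le\val(\cG)+4(1-q_1).
\]
Adding the last two bounds with weights $8/9$ and $1/9$ proves the second choice.
\end{proof}

Claims~\ref{cl:transfer} and~\ref{cl:beta} give property (iii). This completes the proof of Proposition~\ref{prop:red}.

\subsection{Towards the lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Choose a positive rational $\eta\le\epsilon/(10j)$. Let $T=\lceil4/\eta\rceil$ and $B=\lceil j/(\epsilon\eta)\rceil$. Apply Lemma~\ref{lem:game} to a gap instance from PIH. Take the constant $p$ so large that no-instances give $\val(\cG)\le\eta^2/B^3$. Then apply Proposition~\ref{prop:red}. This is an FPT reduction, and property (i) handles yes-instances.

For a no-instance, let $|S|\le k/\epsilon$ and $S_i=S\cap\C_i$. Apply (iii) to $S_i$ and $S_{i'}$, noting that $\mu\le j/\epsilon$. If $\mu\le\eta$, use $0$ in place of $B$, which gives $\beta\le3\eta\mu$. If $\mu>\eta$, use $B$, which gives $\beta\le\eta^2+3\eta\mu\le4\eta\mu$. In both cases,
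\[
|N(S_i)\cap N(S_{i'})|\le\frac{rk}{j}\cdot5\eta\mu=\frac52\eta r(|S_i|+|S_{i'}|).
\]
Together with (ii), this yields
\[
|N(S)|\ge\sum_i|N(S_i)|-\sum_{i<i'}|N(S_i)\cap N(S_{i'})|
\ge\Bigl(1-\eta-\frac52\eta(j-1)\Bigr)r|S|\ge(1-\epsilon)r|S|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
There is nothing to prove if $\alpha(f)=1$. Otherwise, take any $0<\epsilon<1-\alpha(f)$. Choose $j$ with $f(j)/j\ge(1-\epsilon)\rho(f)$; then $j\ge2$. Consider the instances of Theorem~\ref{thm:gap}. In a yes-instance, the $j$-fold committee has $rk/j$ voters, so $\opt\ge(1-\epsilon)\rho(f)rk$.

In a no-instance, let $|S|\le k/\epsilon$ and $m_v=|N(v)\cap S|$. Then $\sum_{v\in N(S)}(m_v-1)\le\epsilon r|S|$. So the voters with $m_v\ge2$ account for at most $2\epsilon r|S|$ approvals, and
\begin{equation}\label{eq:no}
\sco_f(S)\le\bigl(f(1)+2\epsilon\rho(f)\bigr)r|S|.
\end{equation}
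In particular, $\opt\le(\alpha(f)+2\epsilon)\rho(f)rk$. Any ratio above $(\alpha(f)+2\epsilon)/(1-\epsilon)$ would therefore distinguish the two cases. This bound tends to $\alpha(f)$ as $\epsilon\to0$.
\end{proof}

\section{Additive Parameterized Approximation}\label{sec:additive}

For monotone concave rules on $K_{d,d}$-free profiles, Gupta et al.~\cite{GJSSU} reach the optimal score in FPT time with one extra seat. Unlike their approximation scheme, this result extends to no other monotone linearly bounded rule, assuming PIH.

\begin{theorem}\label{thm:seats}
Assume PIH, and let $f$ be a monotone, linearly bounded rule that is not concave. There are $d$ and $\zeta>0$ such that no FPT algorithm, given a $K_{d,d}$-free profile and $k$, always finds a committee of size at most $(1+\zeta)k+1$ with score at least $\opt$.
\end{theorem}
\begin{proof}
Since $f$ is not concave, there is $a\ge0$ with $f(a+2)-f(a+1)>f(a+1)-f(a)$. Let $f'(i)=f(a+i)-f(a)$. This is a linearly bounded rule with $f'(2)>2f'(1)$. Choose $\zeta>0$, and then a small $\epsilon>0$, so that
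\[
(1+2\zeta)\bigl(f'(1)+2\epsilon\rho(f')\bigr)<f'(2)/2.
\]
Take an instance of Theorem~\ref{thm:gap} with $j=2$. Add $a$ candidates approved by every voter, and set the committee size to $k+a$. Any $a+2$ candidates include two original ones, so the profile is $K_{a+2,a+2}$-free. In a yes-instance, the optimum is at least $|\V|f(a)+rkf'(2)/2$.

In a no-instance, take a committee of size at most $(1+\zeta)(k+a)+1$. Since $k\ge1/\epsilon$, this size is at most $(1+2\zeta)k\le k/\epsilon$ when $\epsilon$ is small enough. Let $S$ be the set of its original candidates. By monotonicity, its score is at most $|\V|f(a)+\sco_{f'}(S)$. Inequality~\eqref{eq:no}, applied to $f'$, shows that this is less than $|\V|f(a)+rkf'(2)/2$. So the algorithm would distinguish the two cases.
\end{proof}

\section{Parameterized by Threshold}\label{sec:threshold}

The decision problem asks whether $\opt\ge t$, for a given rational $t$. Let $\Delta_{\C}$ be the largest number of voters who approve one candidate. This section does not use PIH.

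\begin{theorem}\label{thm:exact}
Let $f$ be a linearly bounded rule. If $f$ is AV-dominated, the decision problem is FPT on unrestricted profiles, both in $k+t$ and in $k+\Delta_{\C}$. Otherwise, it is $\mathsf{W[1]}$-hard in $k+t+\Delta_{\C}$, even on $K_{2,2}$-free profiles.
\end{theorem}
\begin{proof}
Suppose that $f$ is AV-dominated, so $f(1)>0$. The VC-dimension is at most $\Delta_{\C}$, and $\opt\le k\Delta_{\C}f(1)$. All scores are multiples of $1/q$, where $q$ is a common denominator of $f(1),\dots,f(k)$. So Theorem~\ref{thm:alg} returns an optimal committee when $\epsilon\, qk\Delta_{\C}f(1)<1$. This is FPT in $k+\Delta_{\C}$. For the parameter $k+t$, note that either one candidate reaches $t$, or $\Delta_{\C}<t/f(1)$.

Otherwise, let $j\ge2$ be the least integer with $f(j)>jf(1)$. Put $\theta=f(j)/j-f(1)>0$. Satisfiability of a 2-CSP with $\kappa$ constraints is $\mathsf{W[1]}$-hard in $\kappa$, since it includes \textsc{Multicolored Clique}. Apply Lemma~\ref{lem:game} with $T=4$, $p=1$ and $\gamma=1/\kappa$. Then apply Proposition~\ref{prop:red} with $\eta$ so small that
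\[
\eta\bigl(\theta+(j+1)\rho(f)\bigr)\le\theta/(72\kappa).
\]
Set $t=rk(f(1)+\theta)$. The numbers $k$, $t$ and $\Delta_{\C}=r$ depend only on $\kappa$. If the CSP is satisfiable, the $j$-fold committee has score $t$.

Suppose that it is unsatisfiable, so $\val(\cG)\le1-1/(4\kappa)$. Let $|S|\le k$ and $S_i=S\cap\C_i$. Define the \emph{excess} of a voter as
\[
x_v=\sum_i\max\{|N(v)\cap S_i|-1,\ 0\}.
\]
By (ii), $\sum_vx_v\le\eta rk$. A voter with $x_v\ge1$ approves at most $j+x_v\le(j+1)x_v$ members of $S$. So these voters contribute at most $(j+1)\rho(f)\eta rk$ in total.

A voter with $x_v=0$ approves at most $j$ members. By the choice of $j$, she contributes at most $f(1)$ per approval, plus $j\theta$ if she approves a member of every $S_i$. The two smallest sets $S_i$ have $\mu\le1$. So (iii) bounds the number of voters of the last kind by $\frac{rk}{j}\bigl(1-\frac{1}{36\kappa}+\eta\bigr)$. Altogether,
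\begin{equation}\label{eq:w1}
\sco_f(S)\le rk\Bigl(f(1)+\theta\Bigl(1-\frac{1}{36\kappa}+\eta\Bigr)+(j+1)\rho(f)\eta\Bigr)\le t-\frac{\theta rk}{72\kappa}.
\end{equation}
Hence $\opt<t$.
\end{proof}

By~\eqref{eq:w1}, an FPT-AS run with $\epsilon<\theta/(72\kappa(f(1)+\theta))$ would decide the CSP in FPT time. This proves Theorem~\ref{thm:main}(c).

\section{Outlook}

Under PIH, the number $\alpha(f)$ is the FPT approximation threshold of every linearly bounded Thiele rule, from $K_{2,2}$-free profiles up to any fixed VC-dimension $d\ge2$. Several questions remain. Our classification does not cover rules with unbounded $f(i)/i$, for which a few voters with many representatives can dominate the score. For non-monotone rules, our algorithm may return fewer than $k$ candidates, and we do not treat the requirement of exactly $k$. The degree $r$ in Theorem~\ref{thm:gap} grows with $k$, and we do not know whether a constant degree depending on $j$ and $\epsilon$ suffices. Finally, it would be interesting to determine the threshold under the matroid and diversity constraints suggested in~\cite{GJSSU}.

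\end{document}
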